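\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\artanh}{\operatorname{artanh}}
\newcommand{\vep}{\varepsilon}
\newcommand{\est}{\widehat{\boldsymbol{\theta}}}

\begin{document}

\title{\bf Exact Validity of the Normal Sample Size Formula for a Randomized Estimator of Bounded Means at Confidence Levels of 95\% and Above}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the estimation of the expectation $\theta$ of a sum of independent random variables with known, possibly unequal, ranges. Let $\sigma^2$ be the largest variance of the sum which the ranges permit. We shrink each observation towards the midpoint of its range and add one auxiliary normal variable. For every $t\ge1.95$, the resulting estimator misses $\theta$ by $t\sigma$ or more with probability less than $2[1-\Phi(t)]$. This holds for every number of observations and all ranges, with no constant factor and no remainder term. Hence, at confidence levels of at least $95\%$, the margins of error and the sample sizes given by the normal approximation with worst-case variance are rigorously valid for this estimator. At these levels we also determine the order of magnitude of the amount by which the best estimator improves on the normal margin.
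\end{abstract}

\section{Introduction}

Let $X_1,\dots,X_n$ be independent random variables such that
\begin{equation}\label{model}
X_i\in[o_i-w_i,\;o_i+w_i],\qquad i=1,\dots,n,
\end{equation}
where the midpoints $o_i$ and the half-ranges $w_i>0$ are known and the distributions are otherwise arbitrary. We wish to estimate
\[
\theta=\sum_{i=1}^n\E[X_i].
\]
A binomial proportion, a difference of proportions, the mean of a stratified population and a regression coefficient with bounded responses can all be written in this form. The variance of $\sum_iX_i$ is at most
\[
\sigma^2=\sum_{i=1}^nw_i^2,
\]
with equality when each $X_i$ takes its two extreme values with equal probabilities. For confidence level $1-\delta$, the normal approximation therefore suggests the margin of error $z_\delta\sigma$, where $z_\delta$ is the upper $\delta/2$ quantile of the standard normal distribution. For a single proportion and a margin $\vep$, this is the familiar rule $n=\lceil z_\delta^2/(4\vep^2)\rceil$.

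For the usual estimator $\sum_iX_i$ the margin $z_\delta\sigma$ is not valid. With four fair coins, for example, the error reaches $2\sigma$ with probability $0.125$, whereas the normal value is $0.046$. Two remedies are available. In one-parameter families such as the binomial, the sample size can be computed exactly by the methods of Chen \cite{Chen} and Chen and Chen \cite{CC}. In the general model (\ref{model}) one can use a probability inequality, but Hoeffding's inequality \cite{Hoeffding} nearly doubles the sample size at level $95\%$. Both remedies keep the estimator and enlarge the sample. This leads to the following question.

\bigskip
{\it Can the estimator be changed so that the margin $z_\delta\sigma$ itself is valid, for every $n$, all ranges and all distributions?}
\bigskip

We show that the answer is yes for every $\delta\le0.05$. The estimator is explicit, is affine in the observations and does not depend on $\delta$. It is biased, and it uses one auxiliary normal variable.

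Section 2 defines the estimator, states the main inequality and compares it with earlier work. Section 3 shows that no estimator does better than the normal margin beyond a second-order term. Section 4 derives sample sizes. Section 5 treats the range-preserving and the nonrandomized versions of the estimator, and Section 6 concludes. The longer proofs are collected in the Appendices.

We write $\phi$ and $\Phi$ for the standard normal density and distribution function, and $Q=1-\Phi$, so that $2Q(z_\delta)=\delta$. The letter $Z$ always denotes a standard normal variable independent of everything else. We put
\[
\rho=\frac{\left(\sum_iw_i^4\right)^{1/2}}{\sum_iw_i^2}\in(0,1],
\]
which equals $n^{-1/2}$ when the ranges are equal.

\section{Control of Absolute Error}

Let $\kappa_1,\dots,\kappa_n$ and $\gamma$ be the positive numbers determined by
\begin{equation}\label{kappa}
\kappa_i(1+\kappa_i)^2=\gamma w_i^2\quad(i=1,\dots,n),\qquad\sum_{i=1}^n\kappa_i^2=\frac13 .
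\end{equation}
They exist and are unique, because the first equation makes each $\kappa_i$ increase continuously from $0$ to $\infty$ with $\gamma$. Define
\begin{equation}\label{estimator}
v_i=\frac{w_i}{1+\kappa_i},\qquad
\tau^2=\frac12\Big(\sum_{i=1}^nv_i^4\Big)^{1/2},\qquad
\est=\sum_{i=1}^n\Big(o_i+\frac{X_i-o_i}{1+\kappa_i}\Big)+\tau Z .
\end{equation}
Thus an observation with a wider range is shrunk more strongly. The variance $\tau^2$ of the added noise is at most $\rho\sigma^2/2$.

\begin{theorem}\label{main}
Let $n\ge1$, and let $X_1,\dots,X_n$ be independent random variables satisfying {\rm(\ref{model})}. Then, for every $t\ge1.95$,
\[
\Pr\{|\est-\theta|\ge t\sigma\}\;\le\;2Q(t)\exp\Big(-\frac{\rho\,(t^2-3.8)}{13}\Big)\;<\;2Q(t).
\]
In particular, $\Pr\{|\est-\theta|<z_\delta\sigma\}>1-\delta$ for every $\delta\in(0,0.05]$.
\end{theorem}

The proof is in Appendix A. It bounds the density of $\est$ by exponential tilting. The main tool is an upper bound for the density of a weighted sum of biased signs with a small normal component (Lemmas \ref{order}--\ref{density}). This bound is accurate enough, for every $n$, that the variance saved by shrinking pays for the bias, the skewness, the discreteness and the added noise together.

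Normal tail bounds have been studied at length for the unmodified sum. In the model (\ref{model}), Pinelis \cite{Pinelis} proved that $\Pr\{|\sum_iX_i-\theta|\ge t\sigma\}\le5.7\cdot2Q(t)$. For weighted sums of symmetric signs, the line of work begun by Eaton \cite{Eaton} led to the best constant, about $3.18$, found by Bentkus and Dzindzalieta \cite{BD}. Theorem \ref{main} shows that for the purpose of estimation, and for $t\ge1.95$, the constant can be made equal to one. At level $95\%$ the margins given by \cite{Hoeffding}, by \cite{Pinelis} and by Theorem \ref{main} are $2.72\sigma$, $2.62\sigma$ and $1.96\sigma$.

Neither ingredient of (\ref{estimator}) is new by itself. Shrinkage of order $n^{-1/2}$ towards the midpoint is the device of Hodges and Lehmann \cite{HL} for squared error. Auxiliary noise was used by Stevens \cite{Stevens} to remove the effect of discreteness. For a single binomial proportion, shortest fixed-width intervals can be computed by the recursion described in \cite{Push}. For bounded observations with a common mean, there are recent finite-sample intervals whose random width adapts to the variance and approaches the normal width as $n\to\infty$; see \cite{VT,Ming,MR}. Theorem \ref{main} does not adapt to the variance. Its margin is fixed in advance, as the planning of a sample requires, and it allows unequal means and ranges.

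\section{The Smallest Margin of Error}

Given the ranges and $\delta\in(0,1)$, let $\vep^*$ be the infimum of the numbers $\vep$ for which some estimator $T$, possibly randomized, satisfies $\Pr\{|T-\theta|\ge\vep\}\le\delta$ for all independent $X_1,\dots,X_n$ obeying (\ref{model}).

\begin{theorem}\label{lower}
For every $\delta\in(0,0.05]$ there is a constant $C_\delta$ such that, for all $n$ and all ranges,
\[
z_\delta\,\sigma\,(1-C_\delta\,\rho)\;\le\;\vep^*\;\le\;z_\delta\,\sigma\Big(1-\frac{\rho}{2500}\Big).
\]
The lower bound holds for every $\delta\in(0,1)$.
\end{theorem}

The proof is in Appendix B. Since $\rho$ can be arbitrarily small, it follows that for $\delta\le0.05$ the supremum of $\vep^*/\sigma$ over all $n$ and all ranges is exactly $z_\delta$, and that it is never attained. The relative gap is of order $\rho$, uniformly in the ranges. We have not tried to optimize the two constants.

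\section{Determination of Sample Sizes}

Consider $k$ populations with values in $[0,1]$ and means $\theta_1,\dots,\theta_k$. Let
\[
\theta=\sum_{j=1}^kc_j\theta_j,\qquad \|c\|=\sum_{j=1}^k|c_j|,
\]
where the $c_j$ are known and nonzero. We draw $n_j\ge1$ observations $X_{j1},\dots,X_{jn_j}$ from the $j$-th population, all observations being independent. Let $\est$ be the estimator (\ref{estimator}) formed from the summands $c_jX_{j\ell}/n_j$.

\begin{theorem}\label{size}
Let $\vep\in(0,1)$ and $\delta\in(0,0.05]$. If $\sum_jc_j^2/n_j\le4\vep^2/z_\delta^2$, then $\Pr\{|\est-\theta|<\vep\}>1-\delta$ for all population distributions on $[0,1]$. This applies to the allocation
\[
n_j=\Big\lceil\frac{z_\delta^2\,|c_j|\,\|c\|}{4\vep^2}\Big\rceil,\qquad\text{for which}\qquad
\sum_jn_j<\frac{z_\delta^2\|c\|^2}{4\vep^2}+k .
\]
Conversely, if any estimator based on fixed sample sizes $n_1,\dots,n_k$ has this coverage for all population distributions, then
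\[
\sum_jn_j\ge\frac{z_\delta^2\|c\|^2}{4\vep^2}-\frac C\vep,
\]
where $C$ depends only on $\delta$ and $c_1,\dots,c_k$.
\end{theorem}

The proof is in Appendix C. For a single mean, with $Y_n$ the sum of the $n$ observations, the estimator is
\[
\est=\frac{Y_n+\sqrt{n/12}+(n/64)^{1/4}Z}{n+\sqrt{n/3}},
\]
and $n=\lceil z_\delta^2/(4\vep^2)\rceil$ suffices. For $\vep=\delta=0.05$ this is $385$, for every distribution on $[0,1]$. The sample mean needs $391$ observations already in the Bernoulli case \cite{Chen}, and Hoeffding's inequality asks for $738$.

\section{Error Control for Range-Preserving and Nonrandomized Estimators}

If $\theta$ is known to lie in $[a,b]$, one may follow \cite{Gamrot,CC} and truncate the estimator to this interval. One may also prefer to omit the auxiliary noise.

\begin{theorem}\label{variants}
Under the assumptions of Theorem \ref{main}, suppose that $\theta\in[a,b]$, and let $\Pi(x)$ be the point of $[a,b]$ nearest to $x$. Let $\est_0=\est-\tau Z$. Then, for every $t\ge1.95$,
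\[
\Pr\{|\Pi(\est)-\theta|\ge t\sigma\}<2Q(t),\qquad
\Pr\{|\Pi(\est_0)-\theta|\ge t\sigma\}<4Q(t).
\]
\end{theorem}

This follows from Theorem \ref{main} by two observations. Truncation does not increase the distance to $\theta$. Moreover, given the data, $|\est-\theta|\ge|\est_0-\theta|$ with probability at least $1/2$. The example of four fair coins shows that the unmodified sum violates even the second bound, since $4Q(2)<0.092$.

\section{Conclusion}

For independent observations with known ranges, and for confidence levels of at least $95\%$, the normal margin with worst-case variance is exactly valid once the sum is shrunk and slightly randomized. No smaller multiple of $\sigma$ is valid for all $n$ and all ranges, whatever the estimator. We have not determined whether the normal margin can be guaranteed for all ranges at lower confidence levels, and we have not treated relative error.

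\appendix

\section{Proof of Theorem \ref{main}}

We begin with three lemmas concerning a single summand. The first part of Lemma \ref{sign} is a variant of the inequality of Kearns and Saul \cite{KS}.

\begin{lemma}\label{sign}
Let $Y\in\{-1,1\}$ have mean $m\in(-1,1)$, and let $y>0$. Put
\[
m'=\frac{\E[Ye^{yY}]}{\E[e^{yY}]}=\tanh(\artanh m+y),\qquad c=\frac{m+m'}2,\qquad J=1-c^2 .
\]
Then
\begin{enumerate}
\item[\rm(i)] $\ln\E[e^{y(Y-m)}]\le y^2(1-m^2+2J)/6$;
\item[\rm(ii)] $1-m^2\le2J$ and $m'^2\le2c^2+y^2/2$;
\item[\rm(iii)] $\sqrt{(1-m^2)(1-m'^2)}\ge J\exp\big(-y^2/(4J)\big)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\Delta=m'-m$, so that $0<\Delta\le y$. The substitution $r=\tanh(\artanh m+u)$ gives
\[
\ln\E[e^{y(Y-m)}]=\int_0^y(r-m)\,du=y\Delta-\int_m^{m'}\frac{m'-r}{1-r^2}\,dr .
\]
Under the probability density $2(m'-r)/\Delta^2$ on $[m,m']$, the mean of $r^2$ is
$m^2+\frac23m\Delta+\frac16\Delta^2=\frac13m^2+\frac23c^2$. Hence the mean of $1-r^2$ is $g=(1-m^2+2J)/3$. By Jensen's inequality the last integral is at least $\Delta^2/(2g)$. Since $y\Delta-\Delta^2/(2g)\le gy^2/2$, we obtain (i).

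Both parts of (ii) follow from $2c^2\le m^2+m'^2=2c^2+\Delta^2/2$.

Let $P$ be the left side of (iii). The addition formulas give $\Delta=P\sinh y$ and $1-mm'=P\cosh y$. Therefore $J=P\cosh y-\frac14P^2\sinh^2y$, and $R=J/P$ solves $R^2-R\cosh y+\frac14J\sinh^2y=0$. It follows that
\[
R\le\tfrac12\Big(\cosh y+\sqrt{1+c^2\sinh^2y}\Big).
\]
If $c^2\ge\frac12$, then $R\le\cosh y\le e^{y^2/2}\le e^{y^2/(4J)}$, as required. If $c^2\le\frac12$, put $h=y/2$. We claim that
\[
R\le\cosh^2h+\tfrac14c^2\sinh^22h\le e^{h^2}(1+c^2h^2)\le e^{h^2/J}.
\]
Only the middle inequality needs an argument. It is affine in $c^2$ and holds at $c^2=0$. At $c^2=\frac12$, comparison of the coefficients of $h^{2k}$ reduces it to
\[
\big(2^{2k-1}+2^{4k-4}\big)\frac{k!}{(2k)!}\le\frac{k+2}2,\qquad k\ge1 .
\]
For $k=1,2,3,4$ the left side equals $\frac32,\,2,\,\frac{12}5,\,\frac{88}{35}$. From $k$ to $k+1$ it is multiplied by at most $16/(4k+2)$, which is less than one for $k\ge4$. This proves (iii).
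\end{proof}

For $\alpha>0$ and $0<s\le1$, define
\[
F_{\alpha,s}=s\sin^2(\sqrt\alpha\,Z)+\frac{s^2}3\sin^4(\sqrt\alpha\,Z).
\]

\begin{lemma}\label{order}
For every $M\ge0$,
\[
\E\exp\Big(-\frac{M\,F_{\alpha,s}}{2\,\E[F_{\alpha,s}]}\Big)\le\frac1{\sqrt{1+M}} .
\]
\end{lemma}

\begin{proof}
Let $\Theta\in[0,\pi/2]$ be the distance from $\sqrt\alpha\,Z$ to $\pi\mathbb Z$. Let $g$ be the increasing function for which $g(|Z|)$ has the law of $\Theta$. Since $\Theta\le\sqrt\alpha\,|Z|$, we have $g(u)\le\sqrt\alpha\,u$.

We first show that $g(u)/u$ is nonincreasing. Fix $u_0>0$ and put $k=g(u_0)/u_0\in(0,\sqrt\alpha]$. On $[0,\pi/2]$, the ratio of the density of $\Theta$ to that of $k|Z|$ is a constant multiple of
\[
\exp\Big(\frac{x^2}2\Big(\frac1{k^2}-\frac1\alpha\Big)\Big)\sum_{j\in\mathbb Z}e^{-j^2\pi^2/(2\alpha)}\cosh\frac{j\pi x}\alpha,
\]
which is strictly increasing in $x$. Consequently the function $\Pr\{\Theta\le x\}-\Pr\{k|Z|\le x\}$ starts from zero, possibly decreases strictly on an initial interval, and then increases up to $x=\pi/2$. It is positive for $x\ge\pi/2$. As it vanishes at $x=ku_0$, it is nonnegative for $x\ge ku_0$. This means that $g(u)\le ku$ for $u\ge u_0$.

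Next, $F_{\alpha,s}=\chi(\Theta)$ with $\chi(x)=s\sin^2x+\frac13s^2\sin^4x$, which is increasing on $[0,\pi/2]$. Put $S=\sin^2x$. The power series of $\arcsin^2$ gives $x^2=S+S^2/3+\sum_{j\ge3}b_jS^j$ with all $b_j>0$. Thus
\[
\frac{\chi(x)}{x^2}=s\cdot\frac{1+sS/3}{1+S/3}\cdot\Big(1+\sum_{j\ge3}\frac{b_jS^{j-1}}{1+S/3}\Big)^{-1}
\]
is nonincreasing.

Hence $\omega(u)=\chi(g(u))/\E[F_{\alpha,s}]$ is increasing, $\omega(u)/u^2$ is nonincreasing, and $\E[\omega(|Z|)]=\E[Z^2]$. So there is a $u_1$ such that $u^2-\omega(u)$ is nonpositive for $u<u_1$ and nonnegative for $u>u_1$. For the convex function $\Psi(x)=e^{-Mx/2}$ we obtain
\[
\Psi(u^2)-\Psi(\omega(u))\ge\Psi'(\omega(u))\,(u^2-\omega(u))\ge\Psi'(\omega(u_1))\,(u^2-\omega(u)).
\]
Taking expectations at $u=|Z|$ gives $\E[\Psi(\omega(|Z|))]\le\E[\Psi(Z^2)]=(1+M)^{-1/2}$.
\end{proof}

\begin{lemma}\label{mean}
If $0<\alpha\le2$, then
\[
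\E[F_{\alpha,s}]\ge s\alpha\exp\Big(-\frac{2\alpha}3-(1-s)\min\Big\{\frac\alpha3,\frac29\Big\}\Big).
\]
\end{lemma}

\begin{proof}
We have $\E[F_{\alpha,s}]=s\alpha\,[(1-s)\psi_0+s\psi_1]\ge s\alpha\,\psi_0^{1-s}\psi_1^s$, where
\[
\psi_0=e^{-\alpha}\,\frac{\sinh\alpha}\alpha,\qquad
\psi_1=\frac1\alpha\Big(\frac58-\frac23e^{-2\alpha}+\frac1{24}e^{-8\alpha}\Big).
\]
For $\alpha\le2$ we have $\ln(\sinh\alpha/\alpha)\ge\ln(1+\alpha^2/6)\ge\alpha^2/8$. Hence
\[
-\ln\psi_0-\frac{2\alpha}3\le\frac\alpha3-\frac{\alpha^2}8\le\min\Big\{\frac\alpha3,\frac29\Big\}.
\]

It remains to show that $\psi_1\ge e^{-2\alpha/3}$. The function $\alpha e^{2\alpha/3}\psi_1-\alpha$ vanishes at $\alpha=0$. With $r=e^{-2\alpha/3}$, its derivative is $p(r)/(36r)$, where
\[
p(r)=15-36r+32r^3-11r^{12}.
\]
On $[0,0.7]$ we have $15-36r+32r^3\ge15-24\sqrt{3/8}>0.3>11r^{12}$. By Descartes' rule of signs $p'$ has at most two positive zeros, and $p'(0)<0$, $p'(0.7)>0$, $p'(1)<0$. So on $[0.7,1]$ the polynomial $p$ first increases and then decreases to $p(1)=0$. Thus $p\ge0$ on $[0,1]$.
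\end{proof}

In the next two lemmas, $\eta\in(0,1]$ and
\begin{equation}\label{W}
W=\sum_{i=1}^nu_i(Y_i-m_i)+\sqrt{\eta/2}\;Z,\qquad u_i>0,\quad\sum_iu_i^2\le1,\quad\sum_iu_i^4\le\eta^2,
\end{equation}
where the $Y_i\in\{-1,1\}$ are independent with means $m_i\in(-1,1)$. We denote the density of $W$ by $f$ and put $V_0=\sum_iu_i^2(1-m_i^2)\in(0,1]$.

\begin{lemma}\label{density}
For every $x>0$ there are $\lambda>0$ and $V\in[V_0/2,1]$ such that, with
\[
q^2=\frac\eta2+\frac{V_0+2V}3,\qquad
N=\frac\eta2+\frac{V^2}{V_0}\exp\Big(-\frac1V\Big(\frac{4\eta}3+\frac{5\eta^2\lambda^2}8\Big)\Big),
\]
we have $x=\lambda q^2$ and $f(x)\le(2\pi N)^{-1/2}\exp\big(-x^2/(2q^2)\big)$.
\end{lemma}

\begin{proof}
For $\lambda>0$, let $m_i',c_i,J_i$ be the quantities of Lemma \ref{sign} for $Y_i$ and $y_i=\lambda u_i$. Put $V=\sum_iu_i^2J_i$. By Lemma \ref{sign}(ii), $V\in[V_0/2,1]$. As a function of $\lambda$, the number $q^2$ is continuous and lies in $[\eta/2,2]$. We may therefore choose $\lambda$ with $\lambda q^2=x$. Let $f_\lambda(u)=e^{\lambda u}f(u)/\E[e^{\lambda W}]$. By Lemma \ref{sign}(i),
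\[
f(x)\le e^{\lambda^2q^2/2-\lambda x}f_\lambda(x)=e^{-x^2/(2q^2)}f_\lambda(x).
\]

Under the tilted law the $Y_i$ are independent with means $m_i'$, and $Z$ is merely shifted. Put $s_i=1-m_i'^2$ and $\alpha_i=2u_i^2/\eta$. Note that $\alpha_i\le2$. The characteristic function of $f_\lambda$ has modulus $e^{-\eta\xi^2/4}\prod_i(1-s_i\sin^2u_i\xi)^{1/2}$. Fourier inversion and the inequality $1-r\le e^{-r-r^2/3}$ for $r\in[0,1]$ give
\[
f_\lambda(x)\le\frac1{\sqrt{\pi\eta}}\;\E\exp\Big(-\frac12\sum_iF_{\alpha_i,s_i}\Big).
\]
Let $M=\sum_i\E[F_{\alpha_i,s_i}]$. We apply the convexity of the exponential function with the weights $\E[F_{\alpha_i,s_i}]/M$, and then Lemma \ref{order} to each term. The last expectation is thus at most $(1+M)^{-1/2}$. It now suffices to show that $\frac\eta2(1+M)\ge N$.

By Lemma \ref{mean}, $\frac\eta2M\ge\sum_iu_i^2s_ie^{-\ell_i}$, where $\ell_i=\frac23\alpha_i+m_i'^2\min\{\alpha_i/3,\,2/9\}$. By Lemma \ref{sign}(ii),
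\[
J_i\ell_i\le\frac23\alpha_i(1-c_i^2)+\Big(2c_i^2+\frac{y_i^2}2\Big)\min\Big\{\frac{\alpha_i}3,\frac29\Big\}\le\frac23\alpha_i+\frac{y_i^2}9 .
\]
Using in turn the Cauchy--Schwarz inequality, Lemma \ref{sign}(iii) and Jensen's inequality with the weights $u_i^2J_i/V$, we find
\begin{align*}
\Big(V_0\,\frac\eta2M\Big)^{1/2}
&\ge\sum_iu_i^2\sqrt{(1-m_i^2)s_i}\;e^{-\ell_i/2}
\ge\sum_iu_i^2J_i\exp\Big(-\frac1{J_i}\Big(\frac{\alpha_i}3+\frac{11y_i^2}{36}\Big)\Big)\\
&\ge V\exp\Big(-\frac1V\sum_iu_i^2\Big(\frac{\alpha_i}3+\frac{11y_i^2}{36}\Big)\Big).
\end{align*}
Here $\sum_iu_i^2\alpha_i\le2\eta$ and $\sum_iu_i^2y_i^2\le\eta^2\lambda^2$. Squaring and using $\frac{11}{18}<\frac58$ finishes the proof.
\end{proof}

Define
\begin{equation}\label{constants}
\Lambda=1+\frac\eta{\sqrt3},\qquad H=1+\frac{2\eta}3,\qquad\beta=\sqrt{\frac{1-V_0}3},\qquad L=\sqrt{H-\beta^2}.
\end{equation}

\begin{lemma}\label{key}
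If $x\ge1.95\Lambda-\beta$, then
\[
f(x)\le\frac1{\sqrt{2\pi}}\exp\Big(\frac{7\eta}{12}-\frac{x^2}{2L^2}\Big)
\qquad\text{and}\qquad
\Pr\{W\ge x\}\le e^{11\eta/12}\,Q(x/L).
\]
\end{lemma}

\begin{proof}
The second inequality follows from the first by integration, since $L\le\sqrt H\le e^{\eta/3}$. To prove the first, take $\lambda,V,q,N$ from Lemma \ref{density} and put
\[
U=1+\frac\eta2,\qquad D=1-V,\qquad\lambda_1=\frac x{L^2},\qquad G=\lambda\lambda_1 .
\]
Then $q^2=U-\frac23D-\beta^2$ and
\[
E:=\frac{x^2}{q^2}-\frac{x^2}{L^2}=G\,(L^2-q^2)=G\Big(\frac\eta6+\frac{2D}3\Big).
\]
We have to prove that
\begin{equation}\label{goal}
N\ge\exp\Big(-E-\frac{7\eta}6\Big).
\end{equation}

Let $x_0=1.95\Lambda$. If $\beta^2<B\le\Lambda^2$, then
\[
0.071x_0+0.929\,x_0\beta^2/B\ge2\sqrt{0.071\cdot0.929}\cdot1.95\,\beta\ge\beta,
\]
and hence $(x_0-\beta)/(B-\beta^2)\ge0.929x_0/B\ge1.81\Lambda/B$. We use this with $B=H$ and with $B=U-\frac23D$. We also have $\Lambda^2\ge0.994HU$, because $HU-\Lambda^2\le0.012\eta$ and $HU\ge2\eta$. Therefore
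\begin{equation}\label{G}
\lambda_1\ge\frac{1.81\Lambda}H,\qquad G\ge\frac{3.25\,U}{U-\frac23D}\ge3.25 .
\end{equation}
There are three cases.

\medskip\noindent
{\it Case 1: $\eta\ge\frac23$.} By (\ref{G}), $E+\frac76\eta\ge\frac{10.25}6\eta>\ln3$. Since $N\ge\frac13$, inequality (\ref{goal}) holds.

\medskip\noindent
{\it Case 2: $\eta<\frac23$ and $V\ge\frac12$.} Since $q^2\ge\frac\eta2+\frac23V$,
\[
\frac{\lambda^2}{GV}=\frac1V\Big(1+\frac{L^2-q^2}{q^2}\Big)\le\frac{1+\eta}{V(V+3\eta/4)}\le\frac{10}9+6D .
\]
The last inequality holds at $V=1$ and at $V=\frac12$, and between them by convexity. Put $p=\frac32\eta\in(0,1)$ and write $N=p\cdot\frac13+(1-p)\cdot\frac{N-\eta/2}{1-p}$. The concavity of the logarithm and $V_0\le1$ yield
\[
-\ln N\le p\ln3+(1-p)\ln(1-p)+(1-p)\Big[-2\ln V+\frac{8p}{9V}+\frac5{18}p^2G\Big(\frac{10}9+6D\Big)\Big].
\]
As $E=G(\frac p9+\frac23D)$ and $1/V=1+D/V$, we get $-\ln N-E\le A_1+A_2$, where
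\begin{align*}
A_1&=p\ln3+(1-p)\ln(1-p)+\frac89p(1-p)-G\Big[\frac p9-\frac{25}{81}p^2(1-p)\Big],\\
A_2&=(1-p)\Big(-2\ln V+\frac{8pD}{9V}\Big)-\frac23GD\Big[1-\frac52p^2(1-p)\Big].
\end{align*}

The square bracket in $A_1$ is positive, so we may replace $G$ by $3.25$. Moreover,
$-\frac1p\ln(1-p)\ge1+\frac p2+\frac{p^2}3\ge\frac{11}{12}+\frac{5p}6$. Consequently
\[
\frac79-\frac{A_1}p\ge\frac{10.25}9-\ln3+(1-p)\Big(\frac1{36}-0.17p\Big)\ge0.04-0.03>0,
\]
that is, $A_1\le\frac79p=\frac76\eta$.

If $D=0$, then $A_2=0$. Let $D>0$. From $\frac1{1-p}+\frac52(1-p)\ge\sqrt{10}$ we see that the square bracket in $A_2$ satisfies
\[
1-\frac52p^2(1-p)=(1-p)\Big[1+p\Big(\frac1{1-p}-\frac{5p}2\Big)\Big]\ge(1-p)(1+0.66p).
\]
Since $U\le\frac43$, (\ref{G}) gives $G\ge3.25/(1-D/2)$. Thus $A_2\le0$ provided that
\[
\Big(1-\frac D2\Big)\Big(\frac{-2\ln(1-D)}D+\frac{8p}{9(1-D)}\Big)\le\frac{13}6(1+0.66p).
\]
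The left side is a power series in $D$ with nonnegative coefficients. At $D=\frac12$ it equals $3\ln2+\frac43p$, which is less than the right side. This proves (\ref{goal}) in Case 2.

\medskip\noindent
{\it Case 3: $V<\frac12$.} Put $\zeta=\frac\eta2e^{E+7\eta/6}$. If $\zeta\ge1$, then (\ref{goal}) follows from $N\ge\eta/2$. So let $\zeta<1$, and note that
\begin{equation}\label{eta}
\eta\le2\zeta e^{-E}.
\end{equation}
By (\ref{G}),
\begin{equation}\label{Elow}
E\ge3.25\,U\,\frac{\eta/6+2D/3}{U-2D/3}.
\end{equation}
The right side increases with $D$. At $D=\frac12$ it equals $3.25\,U^2/(3U-1)\ge1.625$. At $D=\frac34$ it equals $3.25\big(1-\frac{\eta(1-\eta)}{6(1+\eta)}\big)\ge3.1$. In particular $E\ge1.625$.

We claim that $EV\ge0.77$. The function $3.25\,UV(\frac\eta6+\frac23D)-0.77(U-\frac23D)$ is concave in $V$, and by the two values just found it is positive at $V=\frac12$ and at $V=\frac14$. With (\ref{Elow}), this proves the claim for $V\ge\frac14$. If $V<\frac14$, then $E\ge3.1$, and so $\eta E\le2Ee^{-E}\le0.28$. Also $x\ge(1.95-1/\sqrt3)\Lambda$, whence $\lambda_1x\ge2.48$. Using $V_0\le2V$, we obtain
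\[
0.14+\frac43EV\ge Eq^2=\lambda_1x\Big(\frac\eta6+\frac{2D}3\Big)\ge1.24,
\]
and the claim follows again. Thus $1/V\le1.3E$.

Next, $\frac\eta6+\frac23D\ge\frac U3$ and $\Lambda U\ge H$. By (\ref{G}) we have $E\ge0.6\lambda$. Define $A$ by $N-\frac\eta2=\exp(-E-\frac76\eta-A)$. From $V^2/V_0\ge V/2$, $1/V\le1.3E$ and $\lambda\le\frac53E$ we get
\[
A\le\big[\ln(2.6E)-E\big]+\Big(\frac{26}{15}E-\frac76\Big)\eta+2.26\,\eta^2E^3 .
\]
For $E\ge1.625$ we have
\[
\ln(2.6E)-E\le-0.18,\qquad2\Big(\frac{26}{15}E-\frac76\Big)e^{-E}\le0.66,\qquad9.04\,E^3e^{-2E}\le1.51 .
\]
Indeed, the first and third functions are decreasing there, and the second is largest at $E=\frac{87}{52}$. By (\ref{eta}), therefore,
\[
A\le-0.18+0.66\zeta+1.51\zeta^2 .
\]
This quadratic is at most $\zeta+\zeta^2/2$ on $[0,0.6]$ and at most $4\zeta-1.62$ on $[0.6,1]$. By convexity it is enough to check these two statements at the endpoints. Both bounds are at most $-\ln(1-\zeta)$, the second because it lies below the tangent at $\zeta=\frac34$. Hence $e^{-A}\ge1-\zeta$, and
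\[
Ne^{E+7\eta/6}=\zeta+e^{-A}\ge1 .
\]
This is (\ref{goal}).
\end{proof}

The last lemma is a precise form of the familiar observation that a biased normal estimator may be judged by its mean squared error; see \cite[Chapter 1]{Cochran}.

\begin{lemma}\label{normal}
If $z\ge\sqrt3$ and $0\le r<1$, then
\[
Q\Big(\frac{z-r}{\sqrt{1-r^2}}\Big)+Q\Big(\frac{z+r}{\sqrt{1-r^2}}\Big)\le2Q(z).
\]
\end{lemma}

\begin{proof}
Equality holds at $r=0$. The derivative of the left side with respect to $r$ has the sign of
\[
(1-rz)\exp\Big(\frac{2rz}{1-r^2}\Big)-(1+rz).
\]
This is negative if $rz\ge1$. If $rz<1$, it is nonpositive provided that $\artanh(rz)\ge rz/(1-r^2)$. The latter holds term by term in the power series, because $z^{2k}\ge3^k\ge2k+1$.
\end{proof}

We can now prove the theorem. By a change of scale, assume that $\sum_iv_i^2=1$, and put $\eta=(\sum_iv_i^4)^{1/2}$. Then $\tau^2=\eta/2$. By (\ref{kappa}), $\kappa_i=\gamma v_i^2$ and $\gamma=1/(\sqrt3\,\eta)$. The Cauchy--Schwarz inequality gives
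\begin{equation}\label{gain}
\sigma\ge\sum_iw_iv_i=1+\gamma\sum_iv_i^4=\Lambda .
\end{equation}
Since $w_i/(1+1/\sqrt3)\le v_i\le w_i$, we also have $\eta\ge0.4\rho$.

Every distribution on an interval is a mixture of distributions with the same mean and at most two atoms. Passing to the components of such mixtures does not change $\theta$. The probability to be bounded is linear in the distribution of each $X_i$, so we may assume that each $X_i$ has at most two atoms. Because of the term $\tau Z$, this probability is continuous in the atoms and their masses. We may thus assume that each $X_i$ has exactly two atoms.

Then $W=\est-\E[\est]$ has the form (\ref{W}) with $u_i\le v_i$, and so has $-W$, with the same $V_0$. Let $\xi_i=(X_i-o_i)/w_i$ and $\mu_i=\E[\xi_i]$. We have $V_0=\sum_iv_i^2\Var(\xi_i)$ and $\mu_i^2\le1-\Var(\xi_i)$. Hence
\[
d:=|\theta-\E[\est]|=\Big|\sum_i\kappa_iv_i\mu_i\Big|\le\Big(\frac13\sum_iv_i^2\mu_i^2\Big)^{1/2}\le\beta .
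\]
Let $t\ge1.95$. By (\ref{gain}) and Lemma \ref{key}, applied to $W$ and to $-W$,
\[
\Pr\{|\est-\theta|\ge t\sigma\}\le e^{11\eta/12}\Big[Q\Big(\frac{t\Lambda-d}L\Big)+Q\Big(\frac{t\Lambda+d}L\Big)\Big].
\]
The bracket increases with $d\ge0$, so we may replace $d$ by $\beta$. Lemma \ref{normal}, with $z=t\Lambda/\sqrt H$ and $r=\beta/\sqrt H$, then bounds it by $2Q(t\Lambda/\sqrt H)$. Finally, $\Lambda^2/H\ge1+0.488\eta$, and the ratio $Q/\phi$ is decreasing. Therefore
\[
\Pr\{|\est-\theta|\ge t\sigma\}\le2Q(t)\exp\Big(\frac{11\eta}{12}-0.244\,\eta t^2\Big)\le2Q(t)\exp\Big(-\frac{\eta\,(t^2-3.8)}5\Big).
\]
Since $\eta\ge0.4\rho$ and $t^2>3.8$, the first assertion follows. The second follows because $z_\delta>1.9599$ for $\delta\le0.05$.

\section{Proof of Theorem \ref{lower}}

Write $z=z_\delta$ and assume that $\sigma=1$. For the upper bound, let $t=z(1-\rho/2500)$, so that $t\ge1.95$. Since $\phi(u)/Q(u)\le u+1/u$, we have $Q(t)\le Q(z)\exp(\rho(z^2+1)/2500)$. On the other hand, $z^2\ge3.841$ and $t^2\ge0.9992z^2$, so $(t^2-3.8)/13\ge(z^2+1)/2500$. Theorem \ref{main} now gives $\Pr\{|\est-\theta|\ge t\}\le\delta$.

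For the lower bound we use parameter values spaced by twice the margin, as Zeytinoglu and Mintz \cite{ZM} did for a bounded normal mean. Constants, including those implied by $O(\cdot)$, depend only on $\delta$. We may assume that $4z\sqrt\rho\le1$, since otherwise the assertion is trivial for large $C_\delta$. Put $K=\lfloor1/(4z\sqrt\rho)\rfloor$ and fix $h\in[z/2,z]$. For integers $|j|\le K$, let $P_j$ be the law under which the $(X_i-o_i)/w_i$ are independent signs with means $2hjw_i$. These means have modulus at most $\frac12$, because $w_i^2\le\rho$. Under $P_j$ we have $\theta=2hj$.

\begin{lemma}\label{test}
There is a constant $C$ such that, for $-K\le j<K$, all $g,g'\ge0$ and every event $A$ determined by the data and by auxiliary randomization,
\[
g^2P_j(A)+g'^2P_{j+1}(A^c)\ge(g^2+g'^2)\,(Q(h)-C\rho)-C(g-g')^2 .
\]
\end{lemma}

\begin{proof}
If $gg'=0$, it is enough to take $C\ge1$. Otherwise we may assume by homogeneity that $g^2=e^{\ell/2}$ and $g'^2=e^{-\ell/2}$.

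The variable $R=\ln(dP_{j+1}/dP_j)$ is a sum of independent terms, the $i$-th of which has modulus $O(w_i)$. By Taylor expansion, this term has mean $-2h^2w_i^2(1+O(K^2w_i^2))$ under $P_j$ and mean $2h^2w_i^2(1+O(K^2w_i^2))$ under $P_{j+1}$. Under either law its variance is $4h^2w_i^2(1+O(K^2w_i^2))$ and is at least $3h^2w_i^2$. Now $K^2\sum_iw_i^4=O(\rho)$ and $\sum_iw_i^3\le\rho$. By the Berry--Esseen theorem, the two distribution functions of $R$ are uniformly within $O(\rho)$ of those of the normal laws with variance $4h^2$ and means $-2h^2$ and $2h^2$.

By the Neyman--Pearson lemma, the left side of the asserted inequality is smallest for $A=\{R>\ell\}$. It is therefore at least $B(\ell)-O(\rho)(g^2+g'^2)$, where
\[
B(\ell)=e^{\ell/2}Q\Big(h+\frac\ell{2h}\Big)+e^{-\ell/2}Q\Big(h-\frac\ell{2h}\Big).
\]
The function $2\cosh(\ell/2)Q(h)-B(\ell)$ is smooth in $(\ell,h)$, is even in $\ell$, vanishes at $\ell=0$ and is at most $2\cosh(\ell/2)$. Hence it is at most a constant times $4\sinh^2(\ell/4)=(g-g')^2$.
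\end{proof}

Suppose now that an estimator $T$ satisfies $P_j\{|T-2hj|\ge h\}\le\delta$ for all $|j|\le K$. Let $A_j=\{T\ge(2j+1)h\}$. Then $P_j(A_j)+P_j(A_{j-1}^c)\le\delta$. Put $g_j=K-|j|$, apply Lemma \ref{test} to $A_j$, $g_j$ and $g_{j+1}$, and sum over $-K\le j<K$. This gives
\[
\delta\sum_jg_j^2\ge2\,(Q(h)-C\rho)\sum_jg_j^2-2CK .
\]
Since $\sum_jg_j^2\ge\frac23K^3$ and $K^{-2}=O(\rho)$, we conclude that
\[
(z-h)\,\phi(z)\le Q(h)-Q(z)=O(\rho).
\]
If $\vep^*<z$, this applies to every $h\in[z/2,z]$ with $h>\vep^*$. Hence
\[
z-\vep^*\le2\big(z-\max\{\vep^*,z/2\}\big)=O(\rho),
\]
which is the lower bound.

\section{Proof of Theorem \ref{size}}

The summands $c_jX_{j\ell}/n_j$ have half-ranges $|c_j|/(2n_j)$. Consequently
\[
\sigma^2=\sum_j\frac{c_j^2}{4n_j}\ge\frac{\|c\|^2}{4\sum_jn_j},\qquad\rho^2\le\frac1{\min_jn_j}.
\]
The sufficient condition says that $z_\delta\sigma\le\vep$, so the coverage follows from Theorem \ref{main}. The stated allocation satisfies this condition by substitution.

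For the converse, note that under the laws $P_j$ of Appendix B, summands with equal ranges have equal distributions about their midpoints. The lower bound of Theorem \ref{lower} therefore remains valid when the observations from each population are identically distributed. By enlarging $C$, we may assume that $\vep$ is small.

First make all populations but the $j$-th degenerate. Let $n_j'=\max\{n_j,\lceil4C_\delta^2\rceil\}$. An estimator may ignore additional observations, so the lower bound for $n_j'$ observations gives $\vep\ge z_\delta|c_j|/(4\sqrt{n_j'})$. For small $\vep$ this forces $n_j\ge z_\delta^2c_j^2/(16\vep^2)$. Thus $\rho=O(\vep)$, with a constant depending on $\delta$ and $c_1,\dots,c_k$. Applying the lower bound to all populations together, we obtain $\vep\ge z_\delta\sigma(1-O(\vep))$. It follows that
\[
\sum_jn_j\ge\frac{\|c\|^2}{4\sigma^2}\ge\frac{z_\delta^2\|c\|^2}{4\vep^2}\,(1-O(\vep)),
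\]
as asserted.

\end{document}
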